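# Lower Bounds on the Bahadur Remainder for Kernel Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for the linear support vector machine (SVM) rests on a Bahadur representation, which approximates the estimator by a sum of independent terms. Wang, Yang, Chen and Liu (2019) left open its extension to kernel SVM. This paper gives an obstruction to such an extension. For a Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, noisy labels and a small regularization parameter $\lambda\gg n^{-1-2\nu/d}$, we show that every sum of independent terms misses the SVM by at least order $\lambda^{-1}n^{-1/2-\nu/d}$ in the kernel norm, with probability bounded away from zero. The same bound holds for one-shot averages of arbitrary statistics computed on many machines. For fixed $\lambda$, it rules out the classical $n^{-3/4}$ remainder whenever $d>4\nu$. For two Gaussian classes, we also prove an upper bound on the entire estimation error that matches the lower bound over a range of $\lambda$. In particular, for the Laplace kernel with $d\ge3$ and $n^{-1-1/d}\ll\lambda\lesssim n^{-1/2-1/d}$, no Bahadur representation exists in the kernel norm. This range includes every fixed value of the usual cost parameter.

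## 1 Introduction

A Bahadur representation writes the error of an estimator as an average of independent terms plus a smaller remainder. It gives limiting distributions and confidence intervals. It also explains why distributed estimation is possible, since an average can be computed one machine at a time.

Koo et al. (2008) proved such a representation for linear SVM. Wang et al. (2019) proved one for their multi-round distributed linear-type (MDL) estimator, with a Euclidean remainder of order $(d/n)^{3/4}(\log n)^{1/2}$. They describe linear SVM as a first step. A footnote in their introduction notes that the representation for general SVM is open even on one machine, and their Remark 4.4 proposes applying MDL to kernels through approximate feature maps.

In this paper, we study how far this program can go. We work with Matérn kernels, which include the Laplace kernel. Our results are three-fold.

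1. **A lower bound for every linear approximation.** If the labels are noisy on some cube, the remainder is at least of order $\lambda^{-1}n^{-1/2-\nu/d}$. The approximating terms may depend arbitrarily on $n$, on $\lambda$ and on the true distribution, and each may use a whole batch of data.
2. **An example with no representation at all.** In the Gaussian simulation model of Wang et al. (2019), with $d>4\nu$ and $\lambda$ in an explicit range, the total error has this same order. No choice of influence function then makes the remainder negligible.
3. **A first-order smoothing bias.** For the kernel version of the MDL update with bandwidth $h$, the bias is at least of order $h$. In the linear case it is of order $h^2$.

The obstruction comes from the kink of the hinge loss. For linear SVM with continuous features, the margin is a pair of hyperplanes and has probability zero. For Matérn kernels, we show that the population solution equals $\pm1$ *exactly* on sets of positive volume. On these sets, the dual weights of the majority class adjust to cancel the sampling noise of nearby minority points. The effect of an observation thus depends on its neighbors, and a sum of independent terms cannot reproduce this dependence.

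Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

The first related line of work concerns the asymptotic distribution of SVM. Besides the papers above, recent work treats binary choice models (Chang, Park and Yan, 2026) and smoothed SVM in high dimensions (Zhou, Xia and Zhang, 2026). These concern linear classifiers. In function spaces, Hable (2012) proved asymptotic normality for fixed $\lambda$ and twice differentiable losses. Shang and Cheng (2013) proved a functional Bahadur representation for smoothing splines with smooth likelihoods and vanishing $\lambda$. Both exclude the hinge loss. We know of no earlier lower bound on the Bahadur remainder of a kernel SVM.

The second line concerns the risk of kernel SVM. Lin (2002) showed that the hinge loss targets the Bayes rule. Steinwart and Scovel (2007) and Blanchard, Bousquet and Massart (2008) obtained fast rates, and Cabannes and Vigogna (2023) obtained exponential rates in certain cases. These results do not address linear approximation of the fitted function.

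Our proofs borrow several ideas. Exact flat regions are known in nonlinear elliptic equations as dead cores, and Bernis (1984) treated operators of higher order by energy methods. We use an iteration of De Giorgi type. Our local polynomial estimates follow the sampling inequalities of Narcowich, Ward and Wendland (2005). Adapting the cell size to the sample to avoid logarithmic losses is in the spirit of Krieg and Sonnleitner (2024). Rakhlin and Zhai (2019) used Sobolev estimates at the scale of the sample spacing to study Laplace kernel interpolation. Detecting interactions by mixed differences goes back to the decomposition of Hoeffding (1948).

## 3 Problem Setup

### 3.1 Preliminaries

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with law $P$ on $\mathbb R^d\times\{-1,1\}$, and let $P_n$ be their empirical measure. We write $\mu[g]=\int g\,d\mu$. The dimension $d$ is fixed. Fix $\nu>0$ and put
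$$s=\nu+d/2,\qquad \mathcal L=(1-\Delta)^s .$$
Let $\mathcal H$ be the Sobolev space $H^s(\mathbb R^d)$, with inner product $\langle u,v\rangle=\int u\,\mathcal Lv$ and norm $\|\cdot\|$. Its reproducing kernel is a constant multiple of the Matérn kernel of smoothness $\nu$. The choice $\nu=1/2$ gives the Laplace kernel $e^{-|x-x'|}$. Other fixed bandwidths and normalizations amount to rescaling $X$ and $\lambda$.

For a probability measure $\mu$, define
$$f_\mu=\mathop{\arg\min}_{f\in\mathcal H}\ \mu[(1-yf(x))_+]+\frac\lambda2\|f\|^2. \tag{1}$$
As in Steinwart and Christmann (2008) and Hable (2012), we use no offset. The estimator is $\hat f=f_{P_n}$, and its target is $f_\lambda=f_P$. The quantity $\|\hat f-f_\lambda\|$ is the Euclidean error of the coefficient vector in feature space. A fixed cost parameter corresponds to $\lambda\propto1/n$.

Comparison with $f=0$ gives
$$\|f_\mu\|^2\le2/\lambda. \tag{2}$$
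By the general representer theorem (Steinwart and Christmann, 2008, Theorems 5.8 and 5.9), there is a measurable $\alpha(x,y)\in[0,1]$ such that
$$\lambda\langle f_\mu,v\rangle=\mu[\alpha(x,y)\,y\,v(x)]\quad\text{for all }v\in\mathcal H. \tag{3}$$
Here $\alpha=1$ where $yf_\mu(x)<1$, and $\alpha=0$ where $yf_\mu(x)>1$.

### 3.2 Additive Statistics

Split the indices in advance into batches of size at most $m$, with data $\mathcal D_1,\dots,\mathcal D_N$. An *additive statistic* has the form
$$S=\sum_{j=1}^N\Psi_j(\mathcal D_j),$$
where the $\Psi_j$ are measurable $\mathcal H$-valued maps that may depend on $n$, $\lambda$ and $P$. The case $m=1$ contains every expansion $f_\lambda+n^{-1}\sum_i\psi_n(X_i,Y_i)$. Larger $m$ covers divide-and-conquer averages with arbitrary local bias corrections.

We say that the SVM *admits a Bahadur representation* if some sequence of additive statistics with $m=1$ satisfies
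$$\|\hat f-S\|=o_{\mathbb P}(\|\hat f-f_\lambda\|).$$
This definition prescribes no rate and no formula for the linear term.

## 4 Theoretical Results

For a cube $Q$, let $tQ$ be the concentric cube with $t$ times its side. We write $p_\pm(x)\,dx=P(X\in dx,\,Y=\pm1)$ wherever these densities exist. We use the following conditions.

- **(C1)** There are a cube $\Omega$ of side at most one and $\delta>0$ such that $p_-\ge\delta$, $p_+-p_-\ge\delta$ and $p_+\le1/\delta$ on $2\Omega$.
- **(C2)** The sequence $\lambda=\lambda_n$ satisfies $\lambda\le\lambda_0$ and $\lambda n^{2s/d}\to\infty$, where $\lambda_0$ is the constant in Proposition 4.1.
- **(C3)** $Y$ is uniform on $\{-1,1\}$, and $X\mid Y\sim\mathcal N(Y\vartheta,\sigma^2I_d)$ with $\vartheta\ne0$ and $\sigma>0$.

Condition (C1) is local, and the two labels may be exchanged. It holds whenever the densities are continuous, positive and unequal at some point. Condition (C2) allows a small fixed $\lambda$ as well as a fixed cost parameter, since $2s/d>1$. Condition (C3) includes the simulation model of Wang et al. (2019) and implies (C1). Constants below depend only on $d$, $\nu$ and the quantities in these conditions.

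We first describe the SVM on $\Omega$.

**Proposition 4.1.** *Under (C1), there are $\lambda_0\in(0,1]$ and $C>0$ such that, for all $n$ and all $\lambda\le\lambda_0$, we have $f_\lambda=1$ on $\Omega$ and*
$$\mathbb E\|\hat f-1\|_{H^s(\Omega)}^2\le C\lambda^{-2}n^{-2s/d},\qquad \mathbb E\|\hat f-1\|_{L^1(\Omega)}\le C\lambda^{-1}n^{-2s/d}.$$

For fixed $\lambda$, the fitted values on $\Omega$ therefore converge faster than $1/n$, although the labels there are noisy. Our main theorem shows that subtracting an additive statistic cannot improve either order.

**Theorem 4.2.** *Under (C1) and (C2), there is $c>0$ with the following property. For all large $n$ and every additive statistic $S$ with $m\le cn$, with probability at least $c$,*
$$\|\hat f-S\|\ge c\,\lambda^{-1}n^{-s/d}\quad\text{and}\quad\|\hat f-S\|_{L^1(\Omega)}\ge c\,\lambda^{-1}n^{-2s/d}.$$
*The first inequality also holds with $\|\cdot\|_{H^s(\Omega)}$ in place of $\|\cdot\|$.*

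Both local bounds are attained by the constant statistic $S=f_\lambda$. Thus, for every $d$ and $\nu$, the fitted values on $\Omega$ have no linear approximation with negligible remainder. To draw the same conclusion in the norm of $\mathcal H$, we must also control the error near the decision boundary and in the tails.

**Theorem 4.3.** *Under (C3), assume $d>4\nu$. For all $n$ and all $0<\lambda\le1$,*
$$\mathbb E\|\hat f-f_\lambda\|^2\le\frac C{\lambda^2}\left(n^{-2s/d}+\frac{\lambda^{(2\nu+1)/(2s+1)}}n\right).$$

The second term comes from a layer of width $\lambda^{1/(2s+1)}$ around the decision boundary. The two terms are equal at
$$\lambda_n^*=n^{-\frac{2\nu(2s+1)}{d(2\nu+1)}}.$$
Since $s/d=1/2+\nu/d$, the two theorems immediately give the following.

**Corollary 4.4.**

*(i) Under (C1), fix $\lambda\le\lambda_0$. No expansion $\hat f-f_\lambda=n^{-1}\sum_i\psi_n(X_i,Y_i)+r_n$ has $\|r_n\|=o_{\mathbb P}(n^{-1/2-\nu/d})$.*

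*(ii) Under (C3), assume $d>4\nu$, $\lambda n^{2s/d}\to\infty$ and $\lambda=O(\lambda_n^*)$. Then*
$$\inf_S\mathbb E\|\hat f-S\|^2\asymp\mathbb E\|\hat f-f_\lambda\|^2\asymp\lambda^{-2}n^{-2s/d},$$
*where the infimum is over additive statistics with $m\le cn$. Moreover, the SVM admits no Bahadur representation.*

**Remark 4.1 (The Laplace kernel).** Let $\nu=1/2$ and $d\ge3$. Part (i) bounds the remainder below by $n^{-1/2-1/(2d)}$. This exceeds $n^{-3/4}$ by a power of $n$, and the exponent tends to $1/2$ as $d$ grows. Part (ii) applies when
$$n^{-1-1/d}\ll\lambda\lesssim n^{-1/2-1/d}.$$
For comparison, the normality theorem of Wang et al. (2019) assumes $\lambda=o(n^{-1/2})$. For general $\nu$, part (ii) covers fixed cost parameters when $d>4\nu$ and $d\ge2\nu(2\nu+1)$.

**Remark 4.2 (Distributed estimation).** Once the number of equally sized machines exceeds a constant, no one-shot average reproduces the pooled SVM to first order in the setting of part (ii). This compares the average with $\hat f$. It does not say that the average must be a worse estimator of $f_\lambda$.

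We finally turn to MDL. Let $H$ be a smoothing function as in Wang et al. (2019). Thus $H''$ is bounded, $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. In $\mathcal H$, their update from $f_0$ to $f_1$ requires that, for all $v\in\mathcal H$,
$$P_n\left[yv(x)\left\{H\Big(\frac{1-yf_0(x)}h\Big)+\frac{1-yf_1(x)}h\,H'\Big(\frac{1-yf_0(x)}h\Big)\right\}\right]=\lambda\langle f_i,v\rangle, \tag{4}$$
with $i=0$. We also allow $i=1$, which treats the penalty implicitly.

**Proposition 4.5.** *Under (C1), suppose that $H(0)p_+-p_-$ does not vanish almost everywhere on $\Omega$. There are $c,\lambda_1>0$ such that, with probability tending to one, every solution of (4) with $\lambda\le\lambda_1$ and $0<h\le1$ satisfies*
$$\max\{\|f_0-f_\lambda\|,\ \|f_1-f_\lambda\|\}\ge ch.$$

The extra assumption holds under (C3). A round started exactly at the target therefore moves at least $ch$ away from it. The $h^2$ bias behind the quadratic refinement of MDL does not carry over to these kernels.

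## 5 Conclusions and Future Works

In this paper, we showed that the hinge loss creates a nonlinear component of order at least $\lambda^{-1}n^{-1/2-\nu/d}$ in Matérn kernel SVM. For two Gaussian classes with $d>4\nu$ and a range of regularization parameters, this component is as large as the whole error.

Several questions remain. We have not proved that a representation exists when $\lambda\gg\lambda_n^*$. Our results also do not exclude normal limits for particular functionals, such as the location of the decision boundary. Finally, the argument does not apply to the Gaussian kernel, whose functions are analytic and cannot have flat regions.

## Appendix A. Proofs for Results

### A.1 Technical Lemmas

For a cube $Q$ of side $r$, let $|v|_Q$ be the top-order seminorm of $H^s(Q)$. This is the Slobodeckij seminorm when $s$ is not an integer. Define the scale-invariant Hilbert norm
$$\|v\|_Q^2=r^{-d}\|v\|_{L^2(Q)}^2+r^{2\nu}|v|_Q^2.$$
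Put $\mathcal L_r=(r^2-\Delta)^s$ for $0<r\le1$. We use four standard facts.

**(S1)** We have $\sup_Q|v|\le C\|v\|_Q$. The quantity $|v|_Q^2$ is superadditive over disjoint cubes. For $v\in\mathcal H$, there is $e_v\ge0$ with $|v|_Q^2\le\int_Qe_v$ for all $Q$ and $\int e_v\le C\|v\|^2$. Adding a constant to $v$ changes neither $|v|_Q$ nor $e_v$.

**(S2)** There is a polynomial $\pi$ of degree less than $s$ with $\|v-\pi\|_Q\le Cr^\nu|v|_Q$ (Dupont and Scott, 1980). Norms on these polynomials are equivalent. Hence, for any cube $Q'\subset Q$ of side at least $r/2$,
$$\|v\|_Q\le C\big(r^{-d}\|v\|_{L^1(Q')}+r^\nu|v|_Q\big).$$

**(S3)** Away from the origin, the convolution kernel of $\mathcal L$ is smooth. It is bounded by $C|x|^{-d-2s}$, and its gradient by $C|x|^{-d-2s-1}$ (Stein, 1993, Chapter VI, §4). By scaling, the same bounds hold for $\mathcal L_r$.

**(S4)** Fix $\phi\in C_c^\infty((0,1)^d)$, and let $\phi_Q$ be its rescaled copies on the cubes of a grid of side $r\le1$. By (S3) and scaling,
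$$|\mathcal L\phi_Q(x)|\le Cr^{-2s}(1+\operatorname{dist}(x,Q)/r)^{-d-2s}.$$
Summing this bound, and applying Schur's test to the Gram matrix, gives
$$\sum_Q|\langle v,\phi_Q\rangle|\le Cr^{-2s}\|v\|_1,\qquad \sum_Q\langle v,\phi_Q\rangle^2\le Cr^{-2\nu}\|v\|^2.$$

Write $t_-=\max(-t,0)$, and set $G(1,t)=t_-$ and $G(-1,t)=t$. If $p_-\ge\delta$ and $p_+-p_-\ge\delta$ on the support of $v$, then
$$P[G(y,v(x))]=\int(p_+-p_-)v_-+p_-v_+\ \ge\ \delta\|v\|_1. \tag{5}$$
Finally, let $B=[-\frac12,\frac12]^d$ and
$$\Theta(U)=\|U\|_{2B}+\int|U(x)|(1+|x|)^{-d-2s}dx.$$

**Lemma A.1.** *There are $c_0,C>0$, depending only on $d$ and $s$, with the following property. Let $W$ be a cube of side $r\le1$ and center $x_0$, let $\lambda\le\delta/4$, and let $f=f_\mu$. Suppose that*
$$\mu[G(y,v(x))]\ge\tfrac\delta2\|v\|_1-\epsilon_0\|v\|\quad\text{for all }v\in\mathcal H\text{ supported in }2W. \tag{6}$$
*Put $U(x)=4\lambda\delta^{-1}r^{-2s}\{f(x_0+rx)-1\}$ and $\epsilon=4\epsilon_0\delta^{-1}r^{-d-\nu}$. If $\Theta(U)\le c_0$, then*
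$$\|U\|_{\frac32B}^2+\|U\|_{L^1(\frac32B)}\le C\epsilon^2.$$
*If also $\epsilon_0=0$, then $f=1$ and $|\lambda\mathcal Lf|\le\delta/2$ on $W$.*

**Proof of Lemma A.1.** *Step 1: a local inequality.* Let $0\le\chi\le1$ be smooth and supported in the interior of $2W$. Take $v=\chi(f-1)$ in (3). For $y=1$, we have $\alpha yv=-v_-$. For $y=-1$, we have $\alpha yv\le-v$, because $\alpha<1$ forces $f\le-1$ and hence $v\le0$. Thus $\lambda\langle f,v\rangle\le-\mu[G(y,v(x))]$.

Using (6), $\mathcal L1=1$ and $\lambda\le\delta/4$, we get
$$\tfrac\delta4\|v\|_1+\lambda\int v\,\mathcal L(f-1)\le\epsilon_0\|v\|.$$
After rescaling, for every smooth $0\le\chi\le1$ supported in the interior of $2B$,
$$\|\chi U\|_1+\int\chi U\,\mathcal L_rU\le\epsilon\|\chi U\|. \tag{7}$$

*Step 2: a recursion.* Let $B_j=(\frac32+2^{-j-2})B$. Choose smooth $0\le\chi_j\le1$, supported in $B_{2j}$ and equal to one on $B_{2j+1}$, with derivatives of order $l$ bounded by $C_l4^{jl}$. Put
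$$v_j=\chi_jU,\qquad E_j=\|v_j\|^2+\|v_j\|_1.$$
Below, $A\ge2$ is a constant depending only on $d$ and $s$, which we enlarge finitely many times.

We have $U-v_j=(1-\chi_0)U+\sum_{i<j}(\chi_i-\chi_{i+1})U$. The $i$-th summand is bounded by $|v_i|$ and is supported at distance at least $c4^{-i}$ from the support of $\chi_{j+1}$. By (S3), on that support,
$$|\mathcal L_r(U-v_j)|\le C\Theta(U)+\sum_{i<j}A^{i+1}E_i. \tag{8}$$

Next, let $J=(1-\Delta)^{s/2}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We use the elementary inequality
$$|\langle\xi\rangle^s-\langle\xi'\rangle^s|\le C\langle\xi-\xi'\rangle^{|s-1|+1}\langle\xi'\rangle^{s-1}.$$
Since $v_{j+1}=\chi_{j+1}v_j$, Young's inequality on the Fourier side gives
$$Jv_{j+1}=\chi_{j+1}Jv_j+\eta,\qquad\|\eta\|_2\le A^{j+1}\|v_j\|_{H^{s-1}}.$$
As $\chi_{j+1}\ge\chi_{j+1}^2$, it follows that
$$\langle v_{j+1},v_j\rangle\ge\tfrac12\|v_{j+1}\|^2-\|\eta\|_2^2-\|v_j\|\,\|\eta\|_2.$$
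The symbol of $\mathcal L-\mathcal L_r$ is at most $C\langle\xi\rangle^{2s-2}$, uniformly in $r$. Therefore
$$\int v_{j+1}\mathcal L_rv_j\ge\tfrac12\|v_{j+1}\|^2-A^{j+1}\|v_j\|\,\|v_j\|_{H^{s-1}}.$$
Because $s>d/2$, we have $\|v\|_{H^{-s}}\le C\|v\|_1$. Interpolation then gives
$$\|v\|_{H^{s-1}}\le C\|v\|_1^{1/(2s)}\|v\|^{1-1/(2s)}.$$
Now apply (7) with $\chi=\chi_{j+1}$. Whenever the right side of (8) is at most $1/2$, we obtain
$$E_{j+1}\le A^{j+1}E_j^{1+1/(4s)}+4\epsilon^2. \tag{9}$$

*Step 3: iteration.* Put $K=A^{4s}\ge2A$. Choose $\kappa>0$ with $A\kappa^{1/(4s)}\le1/(2K)$ and $2A\kappa\le1/4$. Take $c_0$ so small that $E_0\le\kappa$ and $C\Theta(U)\le1/4$ in (8).

Suppose $E_i\le\kappa K^{-i}$ for all $i\le j$. Then the right side of (8) is at most $1/2$, and (9) gives
$$E_{j+1}\le\tfrac12\kappa K^{-j-1}+4\epsilon^2.$$
The induction therefore continues until the first $j$ with $8\epsilon^2>\kappa K^{-j-1}$. At that index, $E_j\le8K\epsilon^2$. If $\epsilon=0$, the induction never stops and $E_j\to0$. Since $v_j=U$ on $\frac32B$, the first claim follows.

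When $\epsilon=0$, the function $U$ vanishes on $\frac32B$. By (S3), $|\mathcal L_rU|\le C\Theta(U)\le1$ on $B$, after decreasing $c_0$. The second claim follows from $\lambda\mathcal Lf(x_0+rx)=\lambda+\frac\delta4\mathcal L_rU(x)$. ∎

Let $M$ denote the uncentered Hardy–Littlewood maximal operator over cubes.

**Lemma A.2.** *Let $g$ be an element of $\mathcal H$ plus a constant, and let $W$ have side $r$ and center $x_0$. For every $x\in W$,*
$$\Theta\big(g(x_0+r\,\cdot)\big)\le C\big\{r^{-d}\|g\|_{L^1(W)}+r^s(Me_g(x))^{1/2}\big\}.$$

**Proof of Lemma A.2.** Denote the expression in braces by $T$. Let $\pi_j$ be the polynomial from (S2) on $2^jW$. Since $|g|^2_{2^jW}\le(2^jr)^dMe_g(x)$, we have
$$\sup_{2^jW}|g-\pi_j|\le C2^{js}T,\qquad \sup_W|\pi_0|\le CT.$$
A polynomial of degree $l<s$ grows by a factor of at most $C2^{(k-j)l}$ from $2^jW$ to $2^kW$. Summing the differences $\pi_{j+1}-\pi_j$ gives $\sup_{2^kW}|g|\le C2^{ks}T$. The integral in $\Theta$ is therefore at most $CT\sum_k2^{-ks}$. The other term of $\Theta$ is bounded by (S2). ∎

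The last lemma shows that a weighted $L^1$ penalty absorbs the empirical process, except at small scales.

**Lemma A.3.** *Let $Q_0$ be a cube on which $p_++p_-\le a$. Let $\omega(x,y,t)$ be measurable, and positively homogeneous and 2-Lipschitz in $t$. Let $\gamma\ge0$ and $0<\tau\le a$ almost everywhere on $Q_0$. Define*
$$T_Q(v)=(P_n-P)[\omega(x,y,v(x))1_Q(x)]-\int_Q\gamma|v|.$$
*Let $\mathcal F$ be a family of dyadic subcubes of $Q_0$. Suppose that each $Q\in\mathcal F$ contains a cube of half its side on which $\gamma\ge\tau_Q:=\sup_Q\tau$ almost everywhere. Let $\mathcal M$ be the set of maximal dyadic subcubes not in $\mathcal F$. Then there is a random $\epsilon\geq 0$ such that $T_{Q_0}(v)\le\epsilon\|v\|_{Q_0}$ for all $v$, and*
$$\mathbb E\epsilon^2\le\frac{Ca}n\left\{\int_{Q_0}\Big(\frac a{n\tau(x)^2}\Big)^{2\nu/d}dx+\sum_{Q\in\mathcal M}r_Q^{2s}\right\}.$$
*Here $r_Q$ is the side of $Q$, and $C$ depends only on $d$, $s$ and $r_{Q_0}$.*

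**Proof of Lemma A.3.** For $Q$ of side $r$, put
$$\xi_Q=\sup_{\|v\|_Q\le1}\big|(P_n-P)[\omega(x,y,v(x))1_Q(x)]\big|.$$
Let $n_Q$ be the number of observations in $Q$. By (S1), point evaluations have bounded norm in the Hilbert space with norm $\|\cdot\|_Q$. Apply symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and the Khintchine–Kahane inequality. For every integer $q\ge1$, they give
$$\mathbb E\xi_Q^{2q}\le C_qn^{-2q}\,\mathbb En_Q^q\le C_qn^{-2q}\{nar^d+(nar^d)^q\}. \tag{10}$$

Call $Q$ *good* if $Q\in\mathcal F$ and $\xi_Q\le c_1r^d\tau_Q$. For a small constant $c_1$, (S2) shows that a good cube satisfies
$$T_Q(v)\le C\xi_Qr^\nu|v|_Q.$$
If $Q_0$ is not good, take $\epsilon=\xi_{Q_0}$. Otherwise, start from $Q_0$ and split a cube whenever all its children are good and $nar^d>1$. This produces a finite partition into good cubes. By Cauchy–Schwarz and (S1), we may take $\epsilon^2=C\sum_Q\xi_Q^2r_Q^{2\nu}$, with the sum over this partition.

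A cube of the partition falls into at least one of three cases.

First, it may lie on the first level with $nar^d\le1$. By (10), that level contributes at most $C(a/n)(na)^{-2\nu/d}$ in expectation. Since $\tau\le a$, this is covered by the integral in the statement.

Second, it may have a child in $\mathcal M$. By (10), these cubes contribute at most $C(a/n)\sum_{Q\in\mathcal M}r_Q^{2s}$.

Third, it may have a child $Q'$ with $\xi_{Q'}>c_1r_{Q'}^d\tau_{Q'}$. For such a pair,
$$\mathbb E\big[\xi_Q^2\,1\{\xi_{Q'}>c_1r_{Q'}^d\tau_{Q'}\}\big]\le C_q\frac{ar^d}n\min\Big\{1,\Big(\frac a{nr^d\tau_{Q'}^2}\Big)^q\Big\}.$$
For $nar^d\ge1$, this follows from (10), Cauchy–Schwarz and Markov's inequality. For $nar^d<1$, the minimum equals one and (10) with $q=1$ suffices.

Put $\rho(x)^d=a/(n\tau(x)^2)$ and choose $q>2\nu/d$. Summing over cubes and dyadic sides bounds the third contribution by
$$\frac{Ca}n\int_{Q_0}\sum_rr^{2\nu}\min\{1,(\rho(x)/r)^{dq}\}\,dx\le\frac{Ca}n\int_{Q_0}\rho(x)^{2\nu}dx.$$
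The same estimates, with $Q'=Q=Q_0$, cover the event that $Q_0$ is not good. ∎

### A.2 Proofs of the Main Results

**Proof of Proposition 4.1.** By (5), condition (6) holds on $W=\Omega$ for $\mu=P$, with $\epsilon_0=0$.

Apply Lemma A.3 on $Q_0=2\Omega$, with $\omega=-G$, $a=2/\delta$, $\gamma=\tau=\delta/2$, and $\mathcal F$ the family of all dyadic subcubes. Together with (5), it gives (6) for $\mu=P_n$, with $\mathbb E\epsilon_0^2\le Cn^{-2s/d}$.

For either measure, (2) gives $\Theta(U)\le C\lambda(1+\|f_\mu\|)\le C\sqrt\lambda$. Thus Lemma A.1 applies to every sample when $\lambda_0$ is small. Since $U$ is a fixed multiple of $\lambda(f_\mu-1)$ after a fixed change of variables, all claims follow. ∎

**Proof of Theorem 4.2.** Let $R\ge1$ be a constant to be chosen, and put $r=Rn^{-1/d}$. Let $\mathcal Q$ consist of the cubes of a grid of side $r$ that lie in $\frac12\Omega$. For large $n$, we have $|\mathcal Q|\asymp r^{-d}$.

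Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$. Fix a smooth cutoff $0\le\chi\le1$, supported in the interior of $\Omega$ and equal to one on $\frac34\Omega$. Define
$$u=\chi(\hat f-1),\qquad T_Q=n\lambda\langle u,\phi_Q\rangle,\qquad\Delta_Q=n\lambda\langle\chi(\hat f-S),\phi_Q\rangle.$$
Note that $T_Q-\Delta_Q$ is additive over the batches. Constants denoted by $C$ do not depend on $R$.

*Step 1: two descriptions of $T_Q$.* We have $\hat f-u=1+(1-\chi)(\hat f-1)$. By (2) and (S3), the gradient of $\lambda\mathcal L(\hat f-u)$ is bounded by $C$ on $\frac12\Omega$. Since $\int\phi_Q=0$, (3) gives, for every sample,
$$T_Q=\sum_{i=1}^n\alpha(X_i,Y_i)Y_i\phi_Q(X_i)+O(nr^{d+1}),\qquad nr^{d+1}\to0. \tag{11}$$
On the other hand, (S4) and Proposition 4.1 give
$$\frac1{|\mathcal Q|}\sum_Q\mathbb ET_Q^2\le Cr^{d-2\nu}n^{2-2s/d}=CR^{d-2\nu}. \tag{12}$$
Thus $T_Q$ is much smaller than $R^{d/2}$, the size of the sampling noise in a cell.

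*Step 2: four coupled samples.* Denote the sample by $Z$. Fix $Q$, and let $I_\pm=\{i:X_i\in Q,\ Y_i=\pm1\}$. Consider two operations:

- Operation A redraws each observation in $I_-$ independently from $P(\,\cdot\mid X\in Q,Y=-1)$.
- Operation B redraws each observation in $I_+$ independently from $P(\,\cdot\mid X\notin Q)$.

Let $Z^A$, $Z^B$ and $Z^{AB}$ be the resulting samples, where $Z^{AB}$ uses the same redraws. Then $Z^A$ has the law of $Z$. The samples $Z^B$ and $Z^{AB}$ have a common product law. For large $n$, its density with respect to $P^{\otimes n}$ is at most
$$\{1+2P(X\in Q)\}^n\le e^{CR^d}=:\Lambda.$$

Put
$$V_Q=\sum_{i\in I_-}\{\phi_Q(X_i^A)-\phi_Q(X_i)\},\qquad t_R=C_1R^{d/2-\nu}.$$
Consider the following events:

- (a) $|T_Q(Z)|\le t_R$ and $|T_Q(Z^A)|\le t_R$.
- (b) $|V_Q|\ge2t_R+5$.
- (c) No batch meets both $I_+$ and $I_-$.
- (d) The SVMs fitted to $Z^B$ and $Z^{AB}$ both exceed $-1$ throughout $Q$.

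We bound their failure probabilities, averaged over $Q\in\mathcal Q$.

By (12), we can choose $C_1$ independently of $R$ so that (a) fails with average probability at most $1/10$.

The count $|I_-|$ is binomial with mean at least $\delta R^d$. Given $I_-$, the summands of $V_Q$ are i.i.d., symmetric and bounded. Their variance is bounded below because $\delta\le p_-\le1/\delta$ and $\phi$ is not constant. By the Chebyshev and Berry–Esseen inequalities, (b) fails with probability at most
$$CR^{-d}+C(t_R+1)R^{-d/2}\le C(R^{-\nu}+R^{-d/2}).$$
Fix $R$ so that this is at most $1/10$.

A union bound over pairs in the same batch shows that (c) fails with probability at most $nm\,P(X\in Q)^2\le CR^{2d}m/n$. This is at most $1/10$ if $m\le cn$ and $c$ is small.

If $\hat f\le-1$ somewhere in $Q$, then $\sup_Q|u|\ge2$. By (S1) and (S2), $r^{-d}\|u\|_{L^1(Q)}+r^{2\nu}|u|_Q^2$ is then bounded below by a positive constant. Hence (d) fails with average probability at most
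$$C\Lambda\big(\mathbb E\|u\|_1+r^{2s}\mathbb E\|u\|^2\big)\le C\Lambda\big(\lambda^{-1}n^{-2s/d}+R^{2s}\lambda^{-2}n^{-4s/d}\big).$$
This tends to zero by (C2). For large $n$, all four events therefore hold with average probability at least $1/2$.

*Step 3: the mixed difference.* Suppose that all four events hold. In $Z^B$ and $Z^{AB}$, every observation in $Q$ has label $-1$. By (d), each has $\alpha=1$. Thus (11) gives
$$T_Q(Z^B)-T_Q(Z^{AB})=V_Q+o(1).$$
By (c), each batch is changed by at most one operation. The mixed difference of the additive quantity $T_Q-\Delta_Q$ is therefore zero. Using (a) and (b), we obtain
$$|\Delta_Q(Z^B)-\Delta_Q(Z^{AB})-\Delta_Q(Z)+\Delta_Q(Z^A)|\ge|V_Q|-2t_R-o(1)\ge4.$$
At least one of the four terms has absolute value at least one. Changing measure, we find
$$\frac1{|\mathcal Q|}\sum_Q\mathbb P(|\Delta_Q|\ge1)\ge\frac1{4(1+\Lambda)}=:2c_2.$$
Consequently, with probability at least $c_2$, at least $c_2|\mathcal Q|$ cubes have $|\Delta_Q|\ge1$. On this event, (S4) gives
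$$c_2|\mathcal Q|\le Cn^2\lambda^2r^{-2\nu}\|\chi(\hat f-S)\|^2,\qquad c_2|\mathcal Q|\le Cn\lambda r^{-2s}\|\hat f-S\|_{L^1(\Omega)}.$$
Substitute $|\mathcal Q|\asymp r^{-d}$ and $r=Rn^{-1/d}$. The theorem follows because $\|\chi g\|\le C\|g\|_{H^s(\Omega)}\le C'\|g\|$. ∎

**Proof of Theorem 4.3.** The kernel is isotropic, so we may assume that $\vartheta$ is a positive multiple of the first coordinate vector. Write
$$f=f_\lambda,\qquad w=\lambda^{1/(2s+1)},\qquad\delta(x)=\min\{p_+,p_-,|p_+-p_-|\}.$$
For $k\in\mathbb Z^d$, let $Q_k=k+[0,1)^d$. For a large constant $C$, put
$$a_k=e^{-|k|^2/(2\sigma^2)+C(1+|k|)},\qquad b_k=e^{-|k|^2/(2\sigma^2)-C(1+|k|)}.$$
The Gaussian densities then satisfy, on $3Q_k$,
$$p_++p_-\le a_k,\qquad|p_+-p_-|\le a_k|x_1|,\qquad\delta(x)\ge b_k\min(1,|x_1|). \tag{13}$$
The series $\sum_ka_k^\theta b_k^{-\theta'}$ converges whenever $\theta>\theta'\ge0$.

*Step 1: an energy bound.* Let $\mathcal R$ be the hinge risk and $\mathcal R^*$ its value at $\operatorname{sign}(x_1)$. Lemma A.4 below gives
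$$\mathcal R(f)-\mathcal R^*+\tfrac\lambda2\|f\|^2\le Cw^2.$$
On $\{x_1>0\}$, the loss of $f$ minus the loss of $1$ is at least $G(y,f-1)$. The calculation in (5), and its mirror image, therefore give
$$\int\mathcal E\le Cw^2,\qquad\text{where }\ \mathcal E=\lambda e_f+\delta(x)|f-\operatorname{sign}(x_1)|. \tag{14}$$

*Step 2: where the population solution is flat.* Call a dyadic cube $W$ of side $t\le1$ a *Whitney cube* if either $t<1$ and $W\subset\{t\le|x_1|\le2t\}$, or $t=1$ and $W\subset\{|x_1|\ge1\}$. Every dyadic cube of side at most one either lies in a Whitney cube or touches $\{x_1=0\}$. In the second case, half of its children are Whitney cubes.

Let $\alpha$ be the multiplier in (3) for $P$. Put
$$\beta=\min(\alpha,1-\alpha),\qquad\gamma(x)=\beta(x,1)p_+(x)+\beta(x,-1)p_-(x).$$
Call a Whitney cube $W\subset Q_k$ of side $t$ *pinned* if $\gamma\ge b_kt/4$ almost everywhere on $W$. We claim that $W$ is pinned if
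$$\lambda\le b_kt/8\quad\text{and}\quad\lambda\inf_WM\mathcal E\le c\,b_k^2t^{2s+2}. \tag{15}$$

By symmetry, assume that $W\subset\{x_1>0\}$. Put $\delta=b_kt/2$. By (13), $\delta(x)\ge\delta$ on $2W$, so (6) holds for $P$ with $\epsilon_0=0$. Lemma A.2 gives
$$\Theta(U)\le C(\kappa+\sqrt\kappa),\qquad\kappa=\frac{\lambda\inf_WM\mathcal E}{\delta^2t^{2s}}.$$
For small $c$, Lemma A.1 yields $f=1$ and $|\lambda\mathcal Lf|\le\delta/2$ on $W$. There, (3) reads $\alpha(x,1)p_+=p_-+\lambda\mathcal Lf$. Hence
$$\gamma\ge\min\{p_-+\lambda\mathcal Lf,\ p_+-p_--\lambda\mathcal Lf\}\ge\delta/2,$$
which proves the claim.

Put $t_k=wb_k^{-2/(2s+3)}$. If the first condition of (15) fails, then
$$t^{2s+3}\le t^2\le64\lambda^2/b_k^2\le64t_k^{2s+3},$$
because $w\le1$ and $s>1/2$. For the second condition, we use (14) and the weak-type maximal inequality. Also, all Whitney cubes of side $t$ in $Q_k$ together have volume at most $t$. It follows that the unpinned ones have total volume at most $Ct\min\{1,(t_k/t)^{2s+3}\}$. Summing over dyadic $t$ gives
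$$\sum_{W\subset Q_k\text{ unpinned}}r_W^{2s}\le C\sum_tt^{2\nu+1}\min\{1,(t_k/t)^{2s+3}\}\le Ct_k^{2\nu+1}. \tag{16}$$

*Step 3: the sampling error.* Let $u=\hat f-f$. At every $(x,y)$,
$$(1-yf-yu)_+-(1-yf)_++\alpha yu\ge\beta|u|.$$
Indeed, if $yf=1$, the left side equals $\alpha(yu)_++(1-\alpha)(yu)_-$. Otherwise $\beta=0$, and the inequality follows from convexity. Comparing the empirical objectives at $\hat f$ and $f$, and using (3), we get
$$\frac\lambda2\|u\|^2\le(P_n-P)[\alpha yu-\beta|u|]-\int\gamma|u|. \tag{17}$$

Apply Lemma A.3 on each $Q_k$, with
$$\omega=\alpha yt-\beta|t|,\qquad a=a_k,\qquad\tau(x)=\tfrac18b_k\min(1,|x_1|).$$
Let $\mathcal F$ contain all dyadic subcubes of pinned cubes, together with the cubes that touch $\{x_1=0\}$ and have a pinned child. This family satisfies the hypothesis of the lemma. Each member of $\mathcal M$ is an unpinned Whitney cube or the parent of one.

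Since $d>4\nu$, the function $\min(1,|x_1|)^{-4\nu/d}$ is integrable on unit cubes. By (16), the resulting variables $\epsilon_k$ satisfy
$$\mathbb E\epsilon_k^2\le Cn^{-2s/d}a_k^{1+2\nu/d}b_k^{-4\nu/d}+C\frac{w^{2\nu+1}}n\,a_kb_k^{-2(2\nu+1)/(2s+3)}.$$
Both terms are summable in $k$, since $2\nu<d$.

Finally, $\sum_k\|u\|_{Q_k}^2\le C\|u\|^2$. Thus (17) and Cauchy–Schwarz give $\lambda^2\|u\|^2\le C\sum_k\epsilon_k^2$. Taking expectations completes the proof. ∎

### A.3 Proofs of Auxiliary Results

**Lemma A.4.** *In the setting of the preceding proof, there is $g\in\mathcal H$ with $\mathcal R(g)-\mathcal R^*+\frac\lambda2\|g\|^2\le Cw^2$.*

**Proof of Lemma A.4.** Take a smooth partition of unity $\sum_k\zeta(x-k)=1$, with $\zeta\ge0$ supported in $[-1,1]^d$. Let $\theta$ be smooth, with $|\theta|\le1$ and $\theta=\operatorname{sign}$ outside $[-1,1]$. Put
$$w_k=\min\{1,w(1+|k|)\},\qquad K^2=C\log(2/w),\qquad g(x)=\sum_{|k|\le K}\zeta(x-k)\,\theta(x_1/w_k).$$
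Since $|g|\le1$, (13) gives
$$\mathcal R(g)-\mathcal R^*=\int|p_+-p_-|\,|g-\operatorname{sign}(x_1)|\le C\sum_ka_kw_k^2+C\sum_{|k|>K}a_k\le Cw^2.$$

Summands with $|k_1|\ge2$ have bounded norm. For the others, the Fourier transform is at most
$$C_l\langle\xi_1\rangle^{-1}\langle w_k\xi_1\rangle^{-l}\langle\xi'\rangle^{-l}$$
for every $l$, where $\xi'=(\xi_2,\dots,\xi_d)$. Their squared norms are therefore at most $Cw_k^{1-2s}$.

The supports have bounded overlap, and (S3) makes the inner products of distant summands summable. Hence $\|g\|^2$ is at most a constant times the sum of the squared norms. Since $2s-1>d-1$,
$$\|g\|^2\le CK^d+Cw^{1-2s}\sum_{|k_1|\le1}(1+|k|)^{1-2s}\le Cw^{1-2s}.$$
The claim follows from $\lambda=w^{2s+1}$. ∎

**Proof of Proposition 4.5.** Choose $v\in C_c^\infty(\Omega)$ with
$$\kappa:=\int v\{H(0)p_+-p_-\}\ne0.$$
Suppose that $\lambda\le\lambda_0$ and that both iterates are within $ch$ of $f_\lambda$. By Proposition 4.1, both are within $Cch$ of $1$ on $\Omega$.

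For small $c$ and $x\in\Omega$, the expression in braces in (4) equals $1$ when $y=-1$. It equals $H(0)+O(c)$ when $y=1$. By the law of large numbers, the left side of (4) is $\kappa+O(c)+o_{\mathbb P}(1)$, uniformly in $h$, $\lambda$ and the iterates. By (2), the right side is $O(\sqrt\lambda)$. For small $c$ and $\lambda_1$, this is impossible on an event whose probability tends to one. ∎

## References

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Comm. Partial Differential Equations* 9.

Blanchard, G., Bousquet, O. and Massart, P. (2008). Statistical performance of support vector machines. *Ann. Statist.* 36.

Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. *AISTATS*. arXiv:2205.10055.

Chang, Y., Park, J. Y. and Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.

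Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* 106.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008). A Bahadur representation of the linear support vector machine. *J. Mach. Learn. Res.* 9.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lin, Y. (2002). Support vector machines and the Bayes rule in classification. *Data Min. Knowl. Discov.* 6.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

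Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35.

Wang, X., Yang, Z., Chen, X. and Liu, W. (2019). Distributed inference for linear support vector machine. *J. Mach. Learn. Res.* 20. arXiv:1811.11922.

Zhou, S., Xia, J. and Zhang, J. (2026). Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. arXiv:2605.15911.
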